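# Projection-free Online Learning over Strongly Convex Sets with Inexact Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong convexity of the decision set improves the regret of projection-free online algorithms. However, the existing analyses assume exact linear optimization, and an answer whose value is accurate to $\delta$ can lie at distance about $\sqrt\delta$ from the exact one. In this paper, we determine how the optimal regret over $T$ rounds depends on $\delta$. For a strongly convex set with a known modulus and a known interior ball, we give a deterministic algorithm that makes at most one $\delta$-accurate oracle call per round. Its regret is $O(\sqrt T+\delta T)$ for Lipschitz convex losses. If the losses are also strongly convex and $\delta$ is known, its regret is $O(\log T+\delta^{1/3}T^{2/3}+\delta T)$. Both bounds are dimension-free. Furthermore, we prove matching lower bounds in high dimension for all randomized players that are always feasible and make a constant number of calls per round. Thus, accuracy $T^{-1/2}$ suffices for $O(\sqrt T)$ regret, whereas logarithmic regret requires accuracy $\widetilde O(T^{-2})$.

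## Introduction

In online convex optimization (OCO), a player picks $x_t$ from a convex set $\mathcal K\subset\mathbb R^d$ and is then charged $f_t(x_t)$ for a convex loss $f_t$. Its performance over $T$ rounds is measured by the regret
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
With projections onto $\mathcal K$, one obtains $O(\sqrt T)$ regret for convex losses (Zinkevich 2003) and $O(\log T)$ regret for strongly convex losses (Hazan, Agarwal, and Kale 2007). Online Frank-Wolfe (OFW) uses one linear optimization per round instead, at the price of $O(T^{3/4})$ regret (Hazan and Kale 2012). Wan and Zhang (2021) showed that this price drops when $\mathcal K$ is strongly convex. They obtained $O(T^{2/3})$ for convex losses, and $O(\sqrt T)$ for strongly convex losses with a variant called SC-OFW.

Linear optimization is often carried out by an iterative solver, which guarantees only the value of its answer. This matters on a curved set. On the unit ball, an answer with value error $\delta$ may be $\sqrt{2\delta}$ away from the optimizer, and the oracle can use this freedom to keep the player behind a moving target. Indeed, we show that SC-OFW can then suffer $\Omega(\sqrt\delta\,T)$ regret. This raises the question of how much of the benefit of strong convexity survives an inexact oracle.

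We answer this question up to constants, for players that know the modulus of $\mathcal K$ and a ball inside it. For convex losses, the cost of inexactness is only $\delta T$. For strongly convex losses, there is a further cost of $\delta^{1/3}T^{2/3}$, which dominates $\delta T$ when $\delta<T^{-1/2}$. In high dimension, no always-feasible player with a constant number of calls per round avoids either cost. The key idea of our algorithm is to extract a feasible point and a valid quadratic inequality from each answer, and to average them at two different rates. Table 1 summarizes the results.

| Algorithm | Loss | Oracle | Calls per round | Regret |
|---|---|---|---|---|
| OFW with line search | convex | exact | 1 | $O(T^{2/3})$ |
| Mhammedi (2022) | convex | exact | 2 | $\widetilde O(\sqrt T)$ |
| SC-OFW | strongly convex | exact | 1 | $O(\sqrt T)$ |
| SC-OFW (Proposition 1) | strongly convex | inexact | 1 | $\Omega(\sqrt\delta\,T)$ |
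| This work | convex | inexact | 1 | $\Theta(\sqrt T+\delta T)$ |
| This work | strongly convex | inexact | 1 | $\Theta(\log T+\delta^{1/3}T^{2/3}+\delta T)$ |

Table 1: Regret over strongly convex sets. The last two rows are dimension-free minimax rates under Assumptions 1–3, with the other parameters fixed as in Theorem 2.

## Related Work

In this section, we review earlier work on curved sets, inexact oracles and lower bounds.

Garber and Hazan (2015) accelerated offline Frank-Wolfe over strongly convex sets, and Wan and Zhang (2021) carried this improvement to OCO. Huang et al. (2016) proved logarithmic regret for linear losses whose cumulative gradient grows linearly. Mhammedi (2022) obtained $\widetilde O(\sqrt T)$ regret for all convex losses. These results use exact oracles.

Additive oracle errors have been studied for offline Frank-Wolfe (Jaggi 2013; Freund and Grigas 2016; Hu 2026). In online learning, Kakade, Kalai, and Ligett (2009) and Garber (2017) considered multiplicative approximation oracles for linear losses, with a correspondingly weakened comparator.

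Over general convex sets, the dimension-free rate $T^{3/4}$ is now known to be optimal (Sinha 2026; Weibel et al. 2026; Aggarwal 2026). Offline lower bounds over strongly convex sets were given by Halbey et al. (2026) and Grimmer and Liu (2026). Our lower bound starts from the path construction and the feasibility argument of Sinha (2026). The new step is to embed a rescaled path in a strongly convex set whose inexact oracle still reveals only one point per call.

Our algorithm also borrows several ideas. Abernethy et al. (2018) implemented gauge regularization by rescaling an oracle answer. Averaging quadratic lower models is a standard offline technique (Drusvyatskiy, Fazel, and Roy 2018). An infeasible iterate is coupled to a feasible Frank-Wolfe iterate by Gidel, Pedregosa, and Lacoste-Julien (2018) and by Garber and Kretzu (2022).

## Main Results

We begin with the model. Then, we present the algorithm and its guarantee, followed by the lower bounds.

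### Preliminaries

The norm is Euclidean, $\mathcal B$ is the closed unit ball, $\mathcal K$ is compact, and $T\ge2$.

**Definition 1** *A convex set $\mathcal K$ is $\alpha$-strongly convex if, for all $x,y\in\mathcal K$ and $c\in[0,1]$,*
$$cx+(1-c)y+c(1-c)\tfrac\alpha2\|x-y\|^2\,\mathcal B\subseteq\mathcal K.$$

A ball of radius $\varrho$ is $1/\varrho$-strongly convex (Garber and Hazan 2015), and hence so is any intersection of such balls. We state the assumptions after rescaling the set and the losses.

**Assumption 1** *The set $\mathcal K$ is $\alpha$-strongly convex and $r\mathcal B\subseteq\mathcal K\subseteq\mathcal B$, where $\alpha,r\in(0,1]$ are known.*

**Assumption 2** *Each $f_t$ is $1$-Lipschitz and $\lambda$-strongly convex over $\mathcal K$ for a known $\lambda\in[0,1]$, where $\lambda=0$ means convex. The player observes a subgradient $g_t$ at $x_t$ with $\|g_t\|\le1$.*

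**Assumption 3** *The oracle is $\delta$-accurate for some $\delta\in[0,r/2]$: given $q\in\mathbb R^d$, it returns $v\in\mathcal K$ with*
$$\langle q,v\rangle\ge\max_{z\in\mathcal K}\langle q,z\rangle-\delta\|q\|.$$

The oracle may choose among valid answers adversarially, using the whole history.

### OFW with Averaged Cuts

We use the surrogate loss of Garber and Hazan (2016) and Wan and Zhang (2021), in the form
$$F_t(z)=\frac{\Lambda_0}2\|z\|^2+\sum_{i=1}^t\tilde f_i(z),\qquad \tilde f_i(z)=\langle g_i,z-x_i\rangle+\frac\lambda2\|z-x_i\|^2.$$
Its Hessian is $\Lambda_tI$, where $\Lambda_t=\Lambda_0+\lambda t$.

Fix a parameter $s\in[1,T]$ and the constants
$$L=50,\qquad\theta=\frac{\alpha r}{64},\qquad A=\frac{48L^5}{\theta r}.$$
To each scale $M\ge A$ we associate
$$m=\theta M,\qquad \ell=\min\Big\{1,\sqrt{As/M}\Big\},\qquad\sigma=\frac{\ell}{L^2},\qquad\gamma=\frac{L^5}{\ell m}=\frac{rA}{48\,\ell M}.\tag{1}$$
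Note that $\ell$ is nonincreasing in $M$, while $\ell M$ and $\ell^2M$ are nondecreasing and at least $A$. In particular, $\gamma<1$. For $\rho\in[0,1)$, define the convex barrier
$$\beta(\rho)=\int_0^\rho x\,k(x)\,dx,\qquad k(x)=\frac A{1-x}+\frac A{s(1-x)^2}.$$

We call a quadratic function $C$ a *cut* if $C(z)\le\beta(\rho)$ for all $\rho\in[0,1)$ and $z\in\rho\mathcal K$. Convex combinations of cuts are cuts. The following lemma turns each answer into a cut and a point well inside $\mathcal K$.

**Lemma 1** *Let $v$ be the answer to a query $q$. Let $\hat\rho\in[0,1)$ solve $\beta'(\hat\rho)=\langle q,v\rangle$, and put $a=\hat\rho v$ and $\hat M=A+\|q\|$. Then*
$$\hat C(z)=\beta(\hat\rho)+\langle q,z-a\rangle+\frac{\theta\hat M}2\|z-a\|^2-2\delta\|q\|$$
*is a cut, and $r(1-\hat\rho)\ge8\gamma(\hat M)$.*

The algorithm keeps an average $p$ of the points $a$, updated at rate $\sigma$. It also keeps an average
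$$C(z)=\text{const}+\langle u,z\rangle+\tfrac m2\|z\|^2$$
of the cuts, updated at the slower rate $\sigma^2$. It minimizes $F_{t-1}+C$ over $\mathcal B$, and plays as close to the minimizer as a feasible ball around $p$ allows.

**Algorithm 1** OFW with Averaged Cuts

1. **Input:** $\alpha,r,\lambda,\Lambda_0,s$
2. **Initialization:** $p=u=0$ and $M=A$
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Compute $m,\ell,\sigma,\gamma$ from $M$ by (1)
5. &emsp;$y=\operatorname{argmin}_{z\in\mathcal B}\big\{F_{t-1}(z)+\langle u,z\rangle+\frac m2\|z\|^2\big\}$ and $w=y-p$
6. &emsp;Play the point $x_t$ of $p+2\gamma\mathcal B$ nearest to $y$, and observe $g_t$
7. &emsp;$e=\min\{1,(\|w\|-\gamma)_+/\ell\}\,w/\|w\|$, with $e=0$ if $w=0$
8. &emsp;**if** $\|e\|>\gamma$ **then**
9. &emsp;&emsp;Query $q=u+m(p+e)$, and compute $a,\hat M$ as in Lemma 1
10. &emsp;&emsp;$p\leftarrow(1-\sigma)p+\sigma a$
11. &emsp;&emsp;$(u,M)\leftarrow(1-\sigma^2)(u,M)+\sigma^2(q-\theta\hat Ma,\ \hat M)$
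12. &emsp;**end if**
13. **end for**

Apart from the oracle call, a round needs $O(d)$ operations and the solution of one scalar cubic equation.

We call a round *active* if it calls the oracle. For the analysis, we start from $C(z)=\frac{\theta A}2\|z\|^2$ and $\rho=0$, and in active rounds we update
$$C\leftarrow(1-\sigma^2)C+\sigma^2\hat C,\qquad\rho\leftarrow(1-\sigma)\rho+\sigma\hat\rho.$$

**Lemma 2** *In every round, $C$ is a cut, $p\in\rho\mathcal K$, and $x_t\in\mathcal K$. In every active round, $|\hat M-M|\le M/4$.*

Next, let $\kappa=\ell/L$ and define
$$P_M(w)=\kappa m\max_{\|z\|\le1}\Big\{\langle z,w\rangle-\gamma\|z\|-\frac\ell2\|z\|^2\Big\}.\tag{2}$$
With the variables taken at the start of round $t$, our potential is
$$\Phi_t=-\min_{\mathcal B}\,(F_{t-1}+C)+\kappa\big(\beta(\rho)-C(p)\big)+P_M(w).\tag{3}$$

**Lemma 3** *If $\Lambda_1>0$, then $\Phi_{t+1}-\Phi_t\le2L^4/\Lambda_t+As\delta$ for every $t\in[T]$.*

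These lemmas lead to the following guarantee.

**Theorem 1** *Under Assumptions 1–3, for any $s\in[1,T]$ and $\Lambda_0\ge0$ with $\Lambda_0+\lambda>0$, Algorithm 1 plays in $\mathcal K$ and ensures*
$$R(T)\le\frac{\Lambda_0}2+\sum_{t=1}^T\frac{2L^4}{\Lambda_0+\lambda t}+A\Big(\ln T+2\sqrt{T/s}+s\delta T\Big).$$

The parameter $s$ controls a trade-off. Slower averaging reduces the effect of oracle errors, but it requires a larger ball around $p$ and thus keeps the player farther from the boundary.

**Corollary 1** *Under Assumptions 1–3, Algorithm 1 with $\Lambda_0=\sqrt T$ and $s=1$ has*
$$R(T)=O\Big(\frac{\sqrt T+\delta T}{\alpha r^2}\Big).$$
*If $\lambda>0$, then with $\Lambda_0=0$ and $s=\min\{T,\max\{1,(\delta^2T)^{-1/3}\}\}$ it has*
$$R(T)=O\Big(\frac{\log T}\lambda+\frac{\log T+\delta^{1/3}T^{2/3}+\delta T}{\alpha r^2}\Big).$$
*The hidden constants are absolute.*

The first tuning does not depend on $\delta$.

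### Lower Bounds

Fix $\alpha=r=1/2$. An *$N$-call player* is a possibly randomized algorithm that makes at most $N$ oracle calls before each decision, and plays in $\mathcal K$ almost surely on every instance satisfying Assumptions 1–3. It knows all parameters and may see each loss in full after playing, but has no other access to $\mathcal K$.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $T\ge2$, $N\ge1$ and $\delta\in[0,1/4]$, and let $d$ be sufficiently large. For every $N$-call player, there is an instance with fixed linear losses on which*
$$\mathbb E R(T)\ge c\big(\sqrt T+\delta T\big).$$
*For $\lambda=1/4$, there is likewise an instance with fixed quadratic losses on which*
$$\mathbb E R(T)\ge c\big(\log T+(\delta/N)^{1/3}T^{2/3}+\delta T\big).$$

For constant $N$, both rates in Corollary 1 are therefore optimal. For strongly convex losses, $O(\log T)$ regret is attainable exactly when $\delta=O(T^{-2}\log^3T)$. At $\delta=1/T$, where the oracle errors sum to a constant, the optimal regret is already $\Theta(T^{1/3})$. For $\delta\ge T^{-1/2}$, strong convexity of the losses no longer improves the rate.

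Finally, we show that SC-OFW does not attain the optimal rate.

**Proposition 1** *Let $\mathcal K$ be the unit disk and $T^{-2}\le\delta\le2^{-8}$. There are quadratic losses satisfying Assumption 2 with $\lambda=1/5$, and a $\delta$-accurate oracle, for which SC-OFW has $R(T)\ge\sqrt\delta\,T/1280$.*

For example, at $\delta=T^{-1/2}$ its regret can be $\Omega(T^{3/4})$, while that of Algorithm 1 is $O(\sqrt T)$.

## Theoretical Analysis

We first prove the two theorems, and then the lemmas and the proposition.

### Proof of Theorem 1

Feasibility is part of Lemma 2. We have $\Phi_1=0$, and the last two terms of (3) are nonnegative.

Fix $x^*\in\mathcal K$, and let $\rho^*=1-(sT)^{-1/2}$ and $z=\rho^*x^*$. The final function $C$ is a cut, and $\tilde f_t(z)\le f_t(z)-f_t(x_t)$. Hence
$$-\Phi_{T+1}\le F_T(z)+C(z)\le\frac{\Lambda_0}2+\sum_{t=1}^T\big(f_t(z)-f_t(x_t)\big)+\beta(\rho^*).$$
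By Assumption 2, $\sum_t(f_t(z)-f_t(x^*))\le\sqrt{T/s}$. Moreover, since $s\le T$,
$$\beta(\rho^*)\le A\ln\frac1{1-\rho^*}+\frac A{s(1-\rho^*)}\le A\ln T+A\sqrt{T/s}.$$
Summing Lemma 3 over $t$ completes the proof. Corollary 1 follows by substitution, since $A=O(1/(\alpha r^2))$.

### Proof of Theorem 2

It suffices to force each term separately.

**The classical terms.** On $\mathcal K=\mathcal B$, deterministic players have worst-case regret $\Omega(\sqrt T)$ for linear losses with gradients in $\mathcal B$ (Abernethy et al. 2008). They have worst-case regret $\Omega(\log T)$ for losses $\frac18\|x-z_t\|^2$ with $z_t\in\mathcal B$ (Takimoto and Warmuth 2000). Applying these results to the mean decision extends them to randomized players by Jensen's inequality.

**The term $\delta T$.** Let $\mathcal K=\mathcal B$, and answer $q$ by $(1-\delta)q/\|q\|$. Zero queries are answered by $0$ throughout this proof. These answers are also valid for $(1-\delta)\mathcal B$, so the player must stay in that ball. For a unit vector $o$, the losses $-\frac14\langle o,x\rangle+\frac\lambda2\|x-o\|^2$ give $R(T)\ge\delta T/4$.

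**The remaining term.** Let $n=NT+1$ and $\nu=\sqrt\delta/2$. We will force regret $\Omega(T(\delta/n)^{1/3})$. We may assume $n\nu\ge1$ and $(\delta/n)^{1/3}\ge44\delta$, since otherwise this quantity is $O(1+\delta T)$. Define
$$J=\big\lceil(32n\nu)^{2/3}\big\rceil,\qquad\mu=\frac\nu{\sqrt{2J}},\qquad\epsilon=\nu^2\Big(1+\frac n{J^2}\Big).$$
From $J\le2(32n\nu)^{2/3}$ we get $\mu\ge\frac1{11}(\delta/n)^{1/3}\ge16\nu^2$. From $J^{3/2}\ge32n\nu$ we get $\nu^2n/J^2\le\mu/16$. Thus
$$\mu\ge\tfrac1{11}(\delta/n)^{1/3},\qquad\epsilon\le\mu/8\le1/16.\tag{4}$$

Take orthonormal vectors $o$ and $e_i,e_i'$ for $i\le n+J$. For $j\in[n]$, let
$$h_j=\nu e_j'+\frac\nu J\sum_{i\le j}e_i,\qquad w_j=\sqrt{1-\|h_j\|^2}\;o+h_j,$$
$$\phi_j=\frac\mu\nu\sum_{i=j+1}^{j+J}\Big(e_i+\big(1-\tfrac{i-j}J\big)e_i'\Big).$$
Then $\|h_j\|^2$ increases with $j$ and is at most $\epsilon$. Also $\|w_j\|=1$, $\|w_j-o\|^2\le2\epsilon$ and $\|\phi_j\|\le1$. Direct computation gives
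$$\langle\phi_j,h_i\rangle=\mu\,\mathbf 1[i>j],\tag{5}$$
$$\langle w_l,h_j-h_i\rangle=\nu^2\,\mathbf 1[l=j]\qquad(l\le j<i).\tag{6}$$

Define
$$Z_j=\big\{c:\ \|c\|\le\tfrac32,\ \|c-w_i\|\le2\text{ for all }i\le j\big\},\qquad\mathcal K_j=\bigcap_{c\in Z_j}(c+2\mathcal B).$$
The sets $\mathcal K_j$ increase with $j$. Each is $\frac12$-strongly convex and contains $\frac12\mathcal B$ and $w_1,\dots,w_j$. Each lies in $\mathcal B$, because $Z_j$ contains all unit vectors.

For a unit vector $q$, let $v_j(q)=c+2q$, where $c$ is the unique minimizer of $\langle q,\cdot\rangle$ over $Z_j$. This point depends only on $q$ and $w_1,\dots,w_j$.

**Lemma 4** *For every $j\in[n]$ and unit vector $q$, the following hold.*

*(i) $v_j(q)\in\mathcal K_j$.*

*(ii) If $|\langle q,h_i-h_j\rangle|\le\nu^2$ for all $i>j$, then $v_j(q)$ is a $\delta$-accurate answer for $\mathcal K_n$.*

*(iii) Every $x\in\mathcal K_j$ satisfies $\langle o+\phi_j,x\rangle\le1+2\epsilon$.*

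We may assume that exactly $N$ calls precede each decision, and that nonzero queries have unit length. Take $\mathcal K=\mathcal K_n$ and
$$f_t(x)=-\tfrac14\langle o+\phi_{Nt},x\rangle+\tfrac18\|x-o\|^2.$$
These losses satisfy Assumption 2 on $\mathcal B$ with $\lambda=1/4$. The oracle answers the $j$-th query $q_j$ by $v_j(q_j)$ if this is valid, and exactly otherwise. Finally, rotate the whole construction by a uniformly random orthogonal map.

Consider the ideal run in which the $j$-th answer is always $v_j(q_j)$, with the player extended arbitrarily to invalid histories. In this run, $q_j$ is a function of the player's randomness and the rotated vectors $o,w_l,\phi_l$ with $l<j$. By (5) and (6), these vectors are orthogonal to $h_i-h_j$ for every $i>j$.

Conditionally on them, the rotated $h_i-h_j$ is therefore uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d-2n$. By Chebyshev's inequality and a union bound, the hypothesis of Lemma 4(ii) holds for all queries except with probability
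$$\frac{n^2}{(d-2n)\nu^4}\le\frac\mu{40},$$
once $d$ is large enough. On this good event, the real run coincides with the ideal one.

On the same event, the first $Nt$ answers are also valid for the smaller set $\mathcal K_{Nt}$. The player would thus see the same history before its $t$-th decision on an admissible instance with set $\mathcal K_{Nt}$. Feasibility on that instance forces $x_t\in\mathcal K_{Nt}$ almost surely.

Since $\langle o+\phi_{Nt},w_n\rangle\ge1-\epsilon+\mu$, Lemma 4(iii) and (4) give
$$f_t(x_t)-f_t(w_n)\ge\frac{\mu-3\epsilon}4-\frac\epsilon4\ge\frac\mu8.$$
Outside the good event, the regret is at least $-2T$. The expected regret is therefore at least $\mu T/16$, and the same holds for some fixed rotation. Together with (4) and $n\le2NT$, this completes the proof.

### Proof of Lemma 1

For $x\in\mathcal K$, Definition 1 shows that $\frac{x+v}2+\frac\alpha8\|x-v\|^2\mathcal B\subseteq\mathcal K$. By Assumption 3,
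$$\langle q,v-x\rangle\ge\frac\alpha4\|q\|\|x-v\|^2-2\delta\|q\|.\tag{7}$$
Let $H=\langle q,v\rangle$. Then $\frac r2\|q\|\le H\le\|q\|$, so $\hat\rho$ is well defined. Write $\hat k=k(\hat\rho)$, so that $H=\hat\rho\hat k$.

We have $\hat k\ge\max\{A,H\}$. Moreover, $\hat k\le2H$ if $\hat\rho\ge\frac12$, and $\hat k\le6A$ otherwise. Hence
$$\tfrac r4\hat M\le\hat k\le6\hat M.\tag{8}$$

Now let $z=\rho x$ with $x\in\mathcal K$ and $\rho\in[0,1)$. Since $k$ is increasing,
$$\beta(\rho)-\beta(\hat\rho)-H(\rho-\hat\rho)=\int_{\hat\rho}^{\rho}\big(t\,k(t)-\hat\rho\hat k\big)\,dt\ge\frac{\hat k}2(\rho-\hat\rho)^2.$$
Adding $\rho$ times (7), and using $\|q\|\ge\hat\rho\hat k$, we obtain
$$\begin{aligned}\beta(\rho)-\beta(\hat\rho)-\langle q,z-a\rangle+2\delta\|q\|&\ge\frac{\hat k}2(\rho-\hat\rho)^2+\frac{\alpha\hat k}4\rho\hat\rho\|x-v\|^2\\&\ge\frac{\alpha\hat k}8\|z-a\|^2,\end{aligned}$$
where the last inequality is due to $\|z-a\|\le|\rho-\hat\rho|+\min\{\rho,\hat\rho\}\|x-v\|$. By (8), $\alpha\hat k/8\ge\theta\hat M/2$, so $\hat C$ is a cut.

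Finally, each of the two terms of $k(\hat\rho)$ is at most $6\hat M$. Therefore
$$1-\hat\rho\ge\frac16\max\Big\{\frac A{\hat M},\sqrt{\frac A{s\hat M}}\Big\}=\frac{8\gamma(\hat M)}r.$$

### Proof of Lemma 2

A superscript $+$ denotes the value in the next round, and $\tau=\sigma^2$.

The initial $C$ is a cut because $\beta(\rho)\ge A\rho^2/2$. By Lemma 1 and convexity, $C$ remains a cut and $p$ remains in $\rho\mathcal K$. We prove by induction that
$$\big|A+\|u\|-M\big|\le12m,\qquad r(1-\rho)\ge2\gamma.\tag{9}$$
Both inequalities hold initially, and only active rounds change the variables.

In an active round, $\|q-u\|\le2m$, and so $|\hat M-M|\le14m\le M/4$. It follows that $\|u^+-u\|\le4\tau m$ and $|M^+-M|\le\tau M/4$. The quantity
$$A+\|u^+\|-M^+=(1-\tau)(A+\|u\|-M)+(\|u^+\|-\|u\|)+\tau(\|u\|-\|q\|)$$
thus has absolute value at most $12m(1-\tau/2)\le12m^+$.

The function $\gamma(M)$ is nonincreasing and $M\gamma(M)$ is nondecreasing. Hence $8\gamma(\hat M)\ge4\gamma$ and $\gamma^+\le(1+\sigma)\gamma$. By Lemma 1,
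$$r(1-\rho^+)\ge2(1-\sigma)\gamma+4\sigma\gamma\ge2\gamma^+.$$
This proves (9). Consequently, $x_t\in p+2\gamma\mathcal B\subseteq\rho\mathcal K+(1-\rho)\mathcal K=\mathcal K$.

### Proof of Lemma 3

The maximizer in (2) is the vector $e$ of Algorithm 1, and the maximized function is $\ell$-strongly concave. Hence $\nabla P_M(w)=\kappa me$, and $P_M$ is $(m/L)$-smooth. Note also that $\kappa m\gamma=L^4$.

Let $V=\min_{\mathcal B}(F_{t-1}+C)$ and $\Lambda=\Lambda_t+m^+$. During the round, $F_{t-1}+C$ changes by $G=\tilde f_t+C^+-C$, and its new Hessian is $\Lambda I$. The optimality conditions at $y$ and $y^+$ give
$$V^+\ge V+G(y)-\frac{\|\nabla G(y)\|^2}{2\Lambda},\qquad\|y^+-y\|\le\frac{\|\nabla G(y)\|}\Lambda.\tag{10}$$

**Inactive rounds.** Here $\|e\|\le\gamma<1$, so $\|w\|\le2\gamma$ and $x_t=y$. Thus $G(y)=0$ and $\|\nabla G(y)\|\le1$. By (10) and smoothness,
$$\Phi_{t+1}-\Phi_t\le\frac1{2\Lambda}+\frac{\kappa m\gamma}\Lambda+\frac m{2L\Lambda^2}\le\frac{2L^4}{\Lambda_t}.$$

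**Active rounds.** Put $\tau=\sigma^2$, $\hat m=\theta\hat M$ and $b=a-p$, and define
$$W=m\|e\|\|w\|,\qquad X=m\|b\|^2,\qquad Z=\tau(W+X),$$
$$\Gamma=\beta(\rho)-C(p)\ge0,\qquad\hat\Gamma=\beta(\rho)-\hat C(p)\ge0.$$
We have $\kappa\sigma=L\tau$. By Lemma 2, $|\hat m-m|\le m/4$ and $m\le\frac32\Lambda$.

If $\|e\|<1$, then $\|w\|=\gamma+\ell\|e\|\le2\|e\|$. If $\|e\|=1$, then $\|w\|\le2=2\|e\|$. In both cases $\ell\|e\|\le\|w\|$, and therefore
$$m\|w\|^2\le2W,\qquad\ell m\|e\|^2\le W,\qquad\tau^2m(\|e\|^2+\|b\|^2)\le Z/L^4.\tag{11}$$
We also have
$$\ell\|e\|\le\|w\|-\gamma\le\tau W/L.\tag{12}$$
Indeed, if $\|e\|<1$, then $\tau W\ge\tau m\gamma\|e\|=L\ell\|e\|=L(\|w\|-\gamma)$. If $\|e\|=1$, the claim follows from $\tau m\ge\theta A/L^4\ge L$.

We now bound the changes of the three terms of (3).

*The first term.* Let $E=\hat C-C$, so that $G=\tilde f_t+\tau E$. Since $q=\nabla C(p)+me$, we have $E(p)=\Gamma-\hat\Gamma$ and $\nabla E(p)=me-\hat mb$. Expanding around $p$ and using (11),
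$$\begin{aligned}E(y)&=\Gamma-\hat\Gamma+W-\hat m\langle b,w\rangle+\frac{\hat m-m}2\|w\|^2\\&\ge-\hat\Gamma+W-\frac54\sqrt{2XW}-\frac W4\ \ge\ -\hat\Gamma+\frac W2-4X.\end{aligned}$$
By (12), $\tilde f_t(y)\ge-\|y-x_t\|\ge-\tau W/L$. Since $\|\nabla\tilde f_t(y)\|\le3$ and $\nabla E(y)=me-\hat mb+(\hat m-m)w$,
$$\|\nabla G(y)\|\le3+2\tau m(\|e\|+\|b\|).\tag{13}$$
Substituting these bounds into (10), and using (11) again, we get
$$V-V^+\le\tau\hat\Gamma-\frac{\tau W}2+4\tau X+\frac{\tau W}L+\frac9\Lambda+\frac{12Z}{L^4}.\tag{14}$$

*The second term.* By convexity,
$$\beta(\rho^+)\le\beta(\rho)+\sigma\big(\beta(\hat\rho)-\beta(\rho)\big),\qquad C^+(p^+)\ge C^+(p)+\sigma\langle\nabla C^+(p),b\rangle.$$
Here $C^+(p)=C(p)+\tau(\Gamma-\hat\Gamma)$ and $\nabla C^+(p)=q-(1-\tau)me-\tau\hat mb$. The definition of $\hat\Gamma$ gives
$$\beta(\hat\rho)-\beta(\rho)-\langle q,b\rangle=-\hat\Gamma-\frac{\hat m}2\|b\|^2+2\delta\|q\|.$$
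Combining these relations,
$$\Gamma^+\le(1-\tau)\big(\Gamma+\sigma m\langle e,b\rangle\big)-(\sigma-\tau)\hat\Gamma-\sigma\big(\tfrac12-\tau\big)\hat m\|b\|^2+2\sigma\delta\|q\|.$$
Since $\Gamma^+\ge0$ and $\kappa^+\le\kappa/(1-\tau)$, it follows that
$$\kappa^+\Gamma^+-\kappa\Gamma\le L\tau\Big(m\langle e,b\rangle-\frac{\hat\Gamma}2-\frac X3+3\delta\|q\|\Big).\tag{15}$$

*The third term.* We first account for the change of scale by showing that
$$P_{M^+}(z)\le P_M\big((1+\tau)z\big)\quad\text{for all }z.\tag{16}$$
The three coefficients in (2) are $\kappa m$, $L^4$ and $\kappa m\ell/2$. If $M^+\ge M$, the first grows by a factor of at most $1+\tau$ and the third does not decrease. If $M^+\le M$, the first does not increase and the third shrinks by a factor of at most $1+\tau$, so that $(1+\tau)P_{M^+}(z)\le P_M((1+\tau)z)$. Both cases give (16).

Write $(1+\tau)w^+=w-\sigma b+\zeta$, where $\zeta=(1+\tau)(y^+-y)+\tau(w-\sigma b)$. By (10) and (13),
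$$\|\zeta\|\le\frac4\Lambda+6\tau(\|e\|+\|b\|).$$
Then (11) and (12) yield
$$\kappa m\|e\|\|\zeta\|\le\frac{6\ell\|e\|}L+\frac{6\tau\ell m}L\|e\|(\|e\|+\|b\|)\le\frac{10Z}L,$$
$$\frac mL\|\zeta\|^2\le\frac{48}{L\Lambda}+\frac{144Z}{L^5}.$$
By (16) and smoothness,
$$\begin{aligned}P_{M^+}(w^+)-P_M(w)&\le\kappa m\langle e,\zeta-\sigma b\rangle+\frac mL\big(\sigma^2\|b\|^2+\|\zeta\|^2\big)\\&\le-L\tau m\langle e,b\rangle+\frac{10Z}L+\frac{\tau X}L+\frac1\Lambda+\frac{144Z}{L^5}.\end{aligned}\tag{17}$$

When we add (14), (15) and (17), the terms containing $\langle e,b\rangle$ cancel. This leaves
$$\begin{aligned}\Phi_{t+1}-\Phi_t\le{}&\frac{10}\Lambda+3L\tau\delta\|q\|-\Big(\frac L2-1\Big)\tau\hat\Gamma\\&-\Big(\frac12-\frac{12}L\Big)\tau W-\Big(\frac L3-4-\frac{12}L\Big)\tau X.\end{aligned}$$
For $L=50$, the last three terms are nonpositive. Finally, $\tau\|q\|\le\frac54\ell^2M/L^4\le\frac54As/L^4$, which completes the proof.

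### Proof of Lemma 4

Let $c$ minimize $\langle q,\cdot\rangle$ over $Z_j$, and let $w_0=0$ be the center of the constraint $\|c\|\le\frac32$. The origin is strictly feasible. The Karush-Kuhn-Tucker conditions thus give a probability vector $\pi$, supported on the active constraints, and $\chi\in(0,2]$ such that
$$c=\sum_{l=0}^j\pi_lw_l-\chi q.\tag{18}$$

(i) For $c'\in Z_j$ and an active index $l$, we have $\|c'-w_l\|\le\|c-w_l\|$. Squaring and averaging over $\pi$ gives
$$\|c'-c\|^2\le2\chi\langle q,c'-c\rangle\le4\langle q,c'-c\rangle.$$
Hence $\|c+2q-c'\|\le2$ for every $c'\in Z_j$, as required.

(ii) Fix $i>j$. If $\langle c,o\rangle\ge0$, then $\|w_i-c\|^2\le1+\frac94+3\sqrt\epsilon\le4$. Otherwise, since $\langle o,w_j-w_i\rangle\ge0$,
$$\|w_i-c\|^2-\|w_j-c\|^2=2\langle c,w_j-w_i\rangle\le2\langle c,h_j-h_i\rangle\le6\nu^2,$$
where the last inequality is due to (6), (18) and the hypothesis.

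Thus $\|w_i-c\|\le2+\eta$ for all $i\in[n]$, where $\eta=\frac32\nu^2$. It follows that
$$\|w_i-(1-\eta)c\|\le(1-\eta)(2+\eta)+\eta\le2,$$
so $(1-\eta)c\in Z_n$. Therefore
$$\max_{z\in\mathcal K_n}\langle q,z\rangle\le(1-\eta)\langle q,c\rangle+2\le\langle q,v_j(q)\rangle+\tfrac94\nu^2\le\langle q,v_j(q)\rangle+\delta.$$

(iii) Let $\bar q$ be the unit vector along $o+\phi_j$, and let $\bar c=o-(2-\epsilon)\bar q$. Since $\langle\bar q,o\rangle\ge1/\sqrt2$, we have $\|\bar c\|^2\le5-2\sqrt2<\frac94$. For $i\le j$, (5) gives $\langle\bar q,w_i-o\rangle\le0$, and hence
$$\|w_i-\bar c\|^2\le2\epsilon+(2-\epsilon)^2\le4.$$
So $\bar c\in Z_j$, and every $x\in\mathcal K_j$ satisfies $\langle\bar q,x-o\rangle\le\epsilon$. Multiplying by $\|o+\phi_j\|\le2$ proves the claim.

### Proof of Proposition 1

Let $\bar z_t=2(\cos\frac tT,\sin\frac tT)$, $z_t=t\bar z_t-(t-1)\bar z_{t-1}$ and $f_t(x)=\frac1{10}\|x-z_t\|^2$. Since $\|z_t\|\le4$, Assumption 2 holds.

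Up to additive constants, the surrogate of SC-OFW and $S_t=\sum_{i\le t}f_i$ both equal $\frac t{10}\|x-\bar z_t\|^2$. SC-OFW therefore queries the direction $q=\bar z_t-x_t$, and minimizes $S_t$ on the segment from $x_t$ to the answer. By telescoping,
$$R(T)\ge\sum_{t=1}^T\big(S_t(x_t)-S_t(x_{t+1})\big),$$
and every summand is nonnegative.

Let $v=q/\|q\|$ and $\Delta=\langle v,v-x_t\rangle$, and note that $\|q\|\ge1$ and $\|v-x_t\|^2\le2\Delta$. The oracle returns $x_t$ if $\Delta\le\delta$, and $v$ otherwise.

If $\Delta>\delta$, the step size $\frac12$ already decreases $\|x-\bar z_t\|^2$ by at least $\Delta/2$. For $t>T/2$, such a round contributes at least $\delta T/40$.

If $\Delta\le\delta$, the decision does not move. Moreover, $\bar z_t=x_t+\|q\|v$ is within $\sqrt{2\delta}$ of $(1+\|q\|)v$, which implies $\|\bar z_t/2-x_t\|\le2\sqrt{2\delta}$. Hence the first and last rounds of any consecutive run of such rounds differ by at most $6\sqrt\delta\,T$.

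Consequently, every block of $\lfloor6\sqrt\delta\,T\rfloor+2\le8\sqrt\delta\,T$ rounds contains a round with $\Delta>\delta$. There are at least $1/(32\sqrt\delta)$ disjoint blocks after round $T/2$, which gives the claimed bound.

## Conclusion and Future Work

We have determined the dimension-free minimax regret with one $\delta$-accurate linear optimization per round, over strongly convex sets with a known modulus and interior ball. It is $\Theta(\sqrt T+\delta T)$ for convex losses and $\Theta(\log T+\delta^{1/3}T^{2/3}+\delta T)$ for strongly convex losses.

Our numerical constants are large, and the dependence on $\alpha$ and $r$ has not been optimized. It remains open whether the strongly convex rate can be attained without knowing $\delta$, and whether the factor $N^{-1/3}$ in Theorem 2 is tight when $N$ grows with $T$.
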